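\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{as}{Assumption}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbf E}

\begin{document}
\title{The minimal extinction probability of controlled multitype branching processes in random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We study the minimal extinction probability of a multitype branching population in a controlled Markov environment, when all individuals receive the same action. Time is continuous or discrete, and the sets of types, environments and actions are finite. We assume positivity and boundedness conditions, and that no policy removes the risk of an exponential decline. Survival is then possible exactly when the optimal logarithmic growth rate is positive. In that case the minimal extinction probability from a population $x$ has order $|x|^{-\gamma}$, and a policy that never observes the population attains this order. Under a nonarithmetic condition, which is automatic in continuous time with at most two types, the probability is asymptotically equivalent to a homogeneous solution of the optimality equation of the mean dynamics. This analogue of Kesten's tail theorem under optimal control needs no uniqueness of that solution or of the optimal policy. For one type in continuous time, a finite policy iteration gives $\gamma$ and one action per environment. If these actions are unique and noncritical, they are exactly optimal at all large population sizes.

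\vskip 0.2in
\noindent{\bf Key Words.} Controlled branching processes; Random environment; Minimal extinction probability; Kesten's theorem; Optimal policy; Policy iteration.

\vskip 0.2in
\noindent{\bf Mathematics Subject Classification.} 60J80, 60K37, 90C40, 93E20

\section{Introduction}

This paper asks how small the extinction probability of a large branching population can be made when its environment fluctuates, and which policy achieves the minimum. Li and Li \cite{LL} solved this problem for a continuous-time controlled branching process (CBP) with one type and a fixed environment. Above a threshold, it is optimal to use an action whose generating function has the smallest root $\rho_*$. The minimal extinction probability from $i$ individuals is then a multiple of $\rho_*^i$, and only a finite problem remains.

That argument relies on one geometric function being subharmonic for every action. It fails in a random environment, where a single bad period affects all families together. With several types there is a second difficulty: the current action changes the composition of the population, and so changes the effect of later actions.

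We treat both features. Let $M_n$ be the product of the mean matrices up to time $n$, and put
\begin{equation}\label{Lam}
g=\lim_{n\to\infty}\frac1n\sup_\pi \E^\pi\log|xM_n|,\qquad
\Lambda(s)=\lim_{n\to\infty}\frac1n\log\inf_\pi \E^\pi|xM_n|^{-s}.
\end{equation}
Assume the positivity and boundedness conditions of Section 2, and that $\Lambda(s)>0$ for some $s>0$. For the minimal extinction probability $h(e,x)$ from environment $e$ and population $x$, we prove the following.
\begin{itemize}
\item If $g\le0$, then $h\equiv1$. If $g>0$, then $\Lambda$ has a unique positive zero $\gamma$ and $h(e,x)\asymp|x|^{-\gamma}$. Observing the population gains at most a constant factor (Theorem \ref{order}).
\item If $g>0$ and the model is nonarithmetic, then $h(e,x)/\Psi(e,x)\to1$ as $|x|\to\infty$. Here $\Psi$ is homogeneous of degree $-\gamma$ and solves the optimality equation of the mean dynamics (Theorem \ref{main}). This is the main result. Proposition \ref{nonar} verifies the nonarithmetic condition in several classes of models.
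\item For one type in continuous time and $g>0$, the optimal action eventually depends on the environment alone, provided a finite auxiliary problem has unique, noncritical minimizers (Theorem \ref{turn}). This replaces the smallest-root rule of \cite{LL}, which can now make extinction certain (Example \ref{example}).
\end{itemize}
Thus the criterion that governs survival of a large population is the power utility $-|x|^{-\gamma}$. The logarithmic criterion of Kelly \cite{Kel}, which is standard in the study of bet-hedging, can give a strictly smaller exponent.

Without control, branching in random environment goes back to \cite{AK,SW}, and Grey and Lu \cite{GL} found the polynomial decay for one type. Exact power tails for linear random recursions are due to Kesten \cite{Kes}; see also \cite{Go,GLP}. For one-dimensional ruin problems, the link with utility maximization appears in \cite{Br,Fe}, and exact asymptotics under optimal investment in \cite{HS}. Optimal actions for controlled random walks are eventually constant under suitable conditions \cite{BKSV}, but need not even be eventually periodic \cite{GLMOW}. When each individual receives its own action, the families can be optimized separately \cite{ESY}, which is not possible here. For the biological background, see \cite{BHS,XL}. We know of no earlier asymptotic equivalent for the minimal extinction probability in a random environment.

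Kesten-type theorems are usually proved by applying renewal theory to a known Markov random walk. Here the walk depends on an unknown and possibly discontinuous policy, and the limiting equation may have many solutions (Remark \ref{nonunique}). We instead place an ergodic measure on the set of scaling limits of $h$. The $L^2$ norm of the resulting random limit is a subsolution, and its essential infimum is a supersolution. At the maximum of their ratio, either the limit is deterministic or the model is arithmetic. Barriers then turn one convergent subsequence into full convergence. The ingredients we borrow are nonlinear eigenfunctions \cite{CGG,HM}, semicontinuous limits \cite{BP}, and the classical use of equality in the triangle inequality to detect periodicity, as in \cite{GLP}. Convergence without uniqueness of the limit has a deterministic precedent in \cite{Fa}.

Section 2 sets up the problem. Section 3 gives the asymptotic results, and Section 4 applies them to optimal policies. Theorems \ref{main} and \ref{turn} are proved in Section 5.

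\section{The control problem and standing conditions}

Fix a finite set $E$ of environments, finite nonempty action sets $A(e)$, and a number $d\ge1$ of types. The state $Z_t=(e_t,X_t)$ lies in $S=E\times\mathbb Z_+^d$, and the target set is $B=E\times\{0\}$. Vectors are rows and are ordered coordinatewise. We write $|x|=\sum_j|x_j|$ and $\one=(1,\dots,1)$. Two models are treated together.

\begin{itemize}
\item {\bf Model C (continuous time).} In environment $e$ and under action $a$, each individual of type $j$ is replaced by the offspring vector $k$ at rate $b_j(k|e,a)$. Only finitely many of these rates are nonzero. The environment jumps to $e'\neq e$ at rate $r(e'|e,a)$. Put
\[
G_{jl}(e,a)=\sum_kb_j(k|e,a)(k_l-1_{\{j=l\}}),
\]
and define $M_t$ by $M_0=I$ and $\frac{d}{dt}M_t=M_tG(e_t,a_t)$.

\item {\bf Model D (discrete generations).} After action $a$ is chosen in environment $e$, the next environment and a $d$-tuple of offspring laws are drawn jointly from a distribution depending on $(e,a)$. All individuals are then replaced independently according to these laws. Let $\mu_{e,a}$ be the joint law of the next environment and the mean matrix. Let $M_n$ be the product of the first $n$ mean matrices, in chronological order. The case $|E|=1$ allows i.i.d.\ random offspring laws.
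\end{itemize}

\begin{defn}
A \emph{policy} is an action process, predictable in Model C and adapted in Model D, for a filtration with respect to which the above rates or laws are the conditional ones. It may use the past, the genealogy and auxiliary randomness. It is \emph{blind} if it uses only auxiliary randomness and the past environments, offspring laws and actions.
\end{defn}

With $\tau_B$ the hitting time of $B$, the minimal extinction probability is
\[
h(z)=\inf_\pi P_z^\pi(\tau_B<\infty),\qquad z\in S.
\]

\begin{as}\label{A1}
In Model C, $b_j(0|e,a)>0$ for all $j,e,a$. There is a strongly connected directed graph on $E$ on whose edges $r>0$ for all actions. There is also one on the types on whose edges $G_{jl}(e,a)>0$ for all $(e,a)$.

In Model D, every environment has positive probability under every $\mu_{e,a}$. The entries of the mean matrices and the probabilities of having no offspring are bounded below by a positive constant. Each moment of the offspring laws is bounded above by a constant.
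\end{as}

Let $\mathbb T=(0,1]$ in Model C and $\mathbb T=\{1\}$ in Model D. There are constants $c_0\ge1$ and $p_t>0$ such that, under every policy,
\begin{equation}\label{pos}
c_0^{-1}\le (M_1)_{jl}\le c_0,\qquad P^\pi_z(e_t=e')\ge p_t\quad(e'\in E,\ t\in\mathbb T).
\end{equation}
In Model C, the lower bounds follow by comparing the linear differential equations for $M_t$ and for the law of $e_t$ with those having the entrywise smallest coefficients. The rates grow linearly and the jumps are bounded, so there is no explosion.

We next describe the mean dynamics on $\X=E\times(\mathbb R_+^d\setminus\{0\})$. The set of laws of $(e_t,M_t)$ obtainable from $(e,x)$ does not depend on $x$, and each of them is obtained by a blind policy. Indeed, a controller can simulate an auxiliary population and base the actions on it. Let $\mathcal P_t(e)$ be the weak closure of this set. It is compact, and in Model D it is the convex hull of the $\mu_{e,a}$. For continuous $F$ on $\X$, put
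\[
\mu F(e,x)=\int F(e',xM)\,\mu(de',dM),\qquad
T_tF(e,x)=\min_{\mu\in\mathcal P_t(e)}\mu F(e,x),\qquad T=T_1.
\]
We call the points $(e',xM)$ with $(e',M)\in\supp\mu$ the \emph{$\mu$-successors} of $(e,x)$. Dynamic programming gives
\begin{equation}\label{DP}
T^nF(e,x)=\inf_\pi \E^\pi F(e_n,xM_n),\qquad\text{and }\ T=(T_{1/k})^k\ \text{ in Model C}.
\end{equation}
No measurable selection problem arises here. The functions $\mu F$ are equicontinuous on compact sets, so almost optimal continuations can be chosen from a finite family. The limits in (\ref{Lam}) exist and do not depend on $(e,x)$, by Lemma \ref{eigen} below.

\begin{as}\label{A2}
$\Lambda(s)>0$ for some $s>0$.
\end{as}

This says that decline cannot be ruled out. It holds whenever, from some state and under all policies, $|xM_n|$ is exponentially small with probability at least $\exp(-Cn)$. In Model C it suffices that, in one environment, all row sums of $G$ are negative under every action. In Model D it suffices that each $\mu_{e,a}$ charges the matrices with all row sums below $1$. The assumption excludes a supercritical fixed environment, which is the geometric regime of \cite{LL}. \emph{Assumptions \ref{A1} and \ref{A2} are in force from now on.}

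\begin{defn}\label{arith}
The model is \emph{arithmetic} if there are a real $\omega\ne0$, a nonempty set $K\subset E\times(0,\infty)^d$ and a continuous map $\chi$ from $K$ to the unit circle such that:
\begin{description}
\item[(i)] $K$ is invariant under $x\mapsto\lambda x$ for $\lambda>0$, the set $K\cap\{|x|=1\}$ is compact, and $\chi(e,\lambda x)=\lambda^{\mathrm i\omega}\chi(e,x)$;
\item[(ii)] for each $z=(e,x)\in K$ and $t\in\mathbb T$, there is $\mu\in\mathcal P_t(e)$ such that every $\mu$-successor $z'$ of $z$ lies in $K$ and has $\chi(z')=\chi(z)$.
\end{description}
Otherwise the model is \emph{nonarithmetic}.
\end{defn}

In an arithmetic model, the controller can keep $\log|xM_t|$ on a lattice, up to a correction that depends on the environment and the composition.

\section{On the asymptotics of the minimal extinction probability}

We begin with three lemmas. Write $\tilde p(z'|z,a)$ for the jump law of the embedded chain in Model C, and for the one-step law in Model D.

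\begin{lem}\label{basic}
\begin{description}
\item[(i)] The function $h$ is positive, is nonincreasing in $x$, and satisfies the optimality equation (OE)
\[
h(z)=\min_{a\in A(e)}\sum_{z'}\tilde p(z'|z,a)h(z'),\qquad z=(e,x)\notin B.
\]
A deterministic stationary policy is optimal if and only if it chooses minimizers, which we call optimal actions. The process $h(Z_t)$ is a submartingale under every policy and a martingale under these optimal policies.
\item[(ii)] For every $p\ge2$, uniformly in the policy and in $t\in\mathbb T$,
\begin{equation}\label{LLN}
\|X_t-xM_t\|_{L^p}=O(|x|^{1/2}),\qquad
P^\pi_{(e,x)}\big(|X_t-xM_t|>|x|^{2/3}\big)=O(|x|^{-p}).
\end{equation}
\end{description}
\end{lem}

\begin{proof}
(i) The OE is standard \cite{LL,St}; we recall why it holds for our class of policies. Value iteration from $1_B$ gives functions $h_n$ that increase to a solution $h_\infty$ of the OE, since the action sets are finite. Under any policy, the conditional law of the next state is a mixture of the laws $\tilde p(\cdot|z,a)$. So $B$ is reached within $n$ transitions with probability at least $h_n$. A stationary policy that chooses minimizers for $h_\infty$ has hitting probability at most $h_\infty$. Hence $h=h_\infty$, and such a policy is optimal. Conversely, $h$ is harmonic under an optimal stationary policy, so that policy chooses minimizers. The martingale statements follow from the OE, by Dynkin's formula in Model C.

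Under an optimal stationary policy, all individuals die childless with positive probability, so $h>0$. If $y\ge x$, a controller starting from $y$ can act optimally for the descendants of a subpopulation $x$. Hence $h(e,y)\le h(e,x)$.

(ii) In Model D, given the offspring laws, $X_1-xM_1$ is a sum of $|x|$ independent centered vectors with bounded moments. Rosenthal's inequality gives the first bound. In Model C, the martingale
\[
X_t-x-\int_0^tX_uG(e_u,a_u)\,du
\]
has bounded jumps. By comparison with a pure birth process, the number of its jumps up to time $1$ is $O(|x|)$ in every $L^p$. The Burkholder--Davis--Gundy and Gronwall inequalities give the first bound. In both models the second bound follows from Markov's inequality with exponent $6p$.
\end{proof}

Let $\mathcal H_s$ be the set of positive functions on $\X$ that are nonincreasing in $x$, homogeneous of degree $-s$, and Lipschitz on $\{|x|=1\}$. Call a nonempty set $K\subset\X$ \emph{$t$-viable} if each $(e,x)\in K$ has all its $\mu$-successors in $K$ for some $\mu\in\mathcal P_t(e)$.

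\begin{lem}\label{eigen}
\begin{description}
\item[(i)] For each $s>0$, there is $\Phi_s\in\mathcal H_s$ with $T\Phi_s=\exp(\Lambda(s))\Phi_s$. The function $\Lambda$ is continuous, and $\Lambda(s)/s$ decreases to $-g$ as $s\downarrow0$.
\item[(ii)] There is a function $V$, Lipschitz on $\{|x|=1\}$, with $V(e,\lambda x)=V(e,x)+\log\lambda$ and $\max_{\mu\in\mathcal P_1(e)}\mu V=V+g$.
\item[(iii)] If $1/k\in\mathbb T$ for an integer $k$, every $(1/k)$-viable set contains points with $|x|$ arbitrarily small.
\item[(iv)] If $g\le0$, then $\Lambda>0$ on $(0,\infty)$. If $g>0$, then $\Lambda$ has a unique positive zero $\gamma$, and $\Lambda>0$ on $(\gamma,\infty)$.
\end{description}
\end{lem}

\begin{proof}
(i) and (ii). Let $F\ge0$ be continuous, nonincreasing and homogeneous of degree $-s$, and put $\langle F\rangle=\sum_eF(e,\one)$. For $|x|=|x'|=1$, (\ref{pos}) gives $c_0^{-1}\one\le xM_1\le c_0\one$ and $x'M_1\le(1+c_0^2|x-x'|)xM_1$. Hence
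\begin{equation}\label{reg}
p_1c_0^{-s}\langle F\rangle\le TF(e,x)\le c_0^s\langle F\rangle,\qquad
TF(e,x)\le(1+c_0^2|x-x'|)^s\,TF(e,x').
\end{equation}
The functions $F$ with $\langle F\rangle=1$ form a closed convex set in the uniform norm on $\{|x|=1\}$. By (\ref{reg}), the continuous map $F\mapsto TF/\langle TF\rangle$ sends this set into a compact subset of itself. Schauder's theorem gives an eigenfunction $\Phi_s\in\mathcal H_s$. Since $\Phi_s\asymp|x|^{-s}$, (\ref{DP}) shows that $\Lambda(s)$ exists and that the eigenvalue is $\exp(\Lambda(s))$. The bounds $c_0^{-n}\le|xM_n|/|x|\le(dc_0)^n$ show that $\Lambda$ is Lipschitz and that $|\Lambda(s)|\le Cs$. Jensen's inequality shows that $\Lambda(s)/s$ is nondecreasing.

Normalize $\Phi_s$ to have minimum $1$ on $\{|x|=1\}$, and let $m_s$ be its maximum there. For $|x|=|y|=1$ we have $xM_1\ge y/c_0$. So the eigenvalue equation gives
\[
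m_s\le\exp(Cs)\big((1-p_1)m_s+p_1\big),
\]
and $m_s=1+O(s)$ as $s\downarrow0$. Together with (\ref{reg}), this shows that $V_s=(1-\Phi_s)/s$ converges locally uniformly along a sequence $s\downarrow0$. Its limit $V$ is Lipschitz on $\{|x|=1\}$ and has the stated scaling. Passing to the limit in
\[
\max_\mu\mu V_s=V_s+s^{-1}\big(1-\exp\Lambda(s)\big)\Phi_s
\]
gives $\max_\mu\mu V=V-\lim_{s\downarrow0}\Lambda(s)/s$. Iterating, and using $V=\log|x|+O(1)$, shows that $g$ exists and equals $-\lim_{s\downarrow0}\Lambda(s)/s$.

(iii) If $|x|\ge c>0$ on such a set, then $T^n(|\cdot|^{-s})\le c^{-s}$ on it for all $n$ and $s$. This contradicts Assumption \ref{A2}.

(iv) By (i) and Assumption \ref{A2}, it suffices to exclude two zeros $0<s_1<s_2$. Suppose they exist. Put $F=\Phi_{s_2}^{s_1/s_2}$ and $c=\max\Phi_{s_1}/F$. At a point $z$ where this maximum is attained, choose $\mu$ with $\mu\Phi_{s_2}(z)=\Phi_{s_2}(z)$. Then
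\[
\Phi_{s_1}(z)\le\mu\Phi_{s_1}(z)\le c\,\mu F(z)\le cF(z)=\Phi_{s_1}(z),
\]
where the third inequality is Jensen's. Equality holds throughout. So every $\mu$-successor also attains the maximum, and has the same value of $F$ as $z$. Thus $\{\Phi_{s_1}=c,\ F=1\}$ is $1$-viable and bounded away from $0$, contrary to (iii).
\end{proof}

For a function $w$ on $S$ of at most linear growth, put $\mathcal Lw(z)=\inf_\pi \E_z^\pi w(Z_1)$. By Lemma \ref{basic}, $\mathcal Lh=h$. Also put
\[
D_R=\{(e,x)\in S:\ |x|>R\ \text{ or }\ \min_jx_j\ge R/(2c_0)\}.
\]

\begin{lem}\label{comp}
\begin{description}
\item[(i)] Suppose that $\mathcal Lw>w$ for $|x|>R$, that $w\le h$ for $|x|\le R$, and that $\limsup_{|x|\to\infty}(w-h)\le0$. Then $w\le h$. The same holds with all inequalities between functions reversed and with $\liminf(w-h)\ge0$.
\item[(ii)] Let $s\ge0$, and let $F$ be a linear combination of elements of the sets $\mathcal H_{s'}$ with $s'\ge s$. If $s=0$, allow $V$ as a further term. Suppose $w=F$ on $D_R$ and $|w|\le C_1(1+|x|)$ on $S$. Then, for all large $R$,
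\[
|\mathcal Lw(e,x)-TF(e,x)|\le C|x|^{-s-1/3},\qquad |x|>R,
\]
where $C$ depends only on the model, $F$ and $C_1$.
\end{description}
\end{lem}

\begin{proof}
(i) Otherwise $w-h$ attains a positive maximum $c$ at some $z$ with $|x|>R$. Then $\mathcal Lw(z)\le\mathcal Lh(z)+c=w(z)$, a contradiction. The reversed statement is proved in the same way.

(ii) On the event $|X_1-xM_1|\le|x|^{2/3}$, (\ref{pos}) gives
\begin{equation}\label{mult}
X_1\ge(1-c_0|x|^{-1/3})\,xM_1\ge\frac{|x|}{2c_0}\one
\end{equation}
for large $|x|$. So $Z_1\in D_R$. By scaling and the Lipschitz property,
\[
|w(Z_1)-F(e_1,xM_1)|\le C|x|^{-s-1}|x|^{2/3}
\]
on this event. Its complement contributes less than any power of $1/|x|$, by (\ref{LLN}) and the Cauchy--Schwarz inequality. Both estimates are uniform in the policy.
\end{proof}

We now determine when survival is possible, and the order of $h$.

\begin{thm}\label{order}
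Suppose Assumptions \ref{A1} and \ref{A2} hold.
\begin{description}
\item[(i)] If $g\le0$, then $h\equiv1$.
\item[(ii)] If $g>0$, there are constants $c,C>0$ and one blind policy $\pi$ such that, for all $e$ and all $x\neq0$,
\[
c|x|^{-\gamma}\le h(e,x)\le P^\pi_{(e,x)}(\tau_B<\infty)\le C|x|^{-\gamma}.
\]
\end{description}
\end{thm}

\begin{proof}
(i) Put $F=\Phi_{1/4}-V$, with $F=0$ on $B$. By Lemma \ref{eigen}, $TF\ge F+c|x|^{-1/4}$ on $\X$. Lemma \ref{comp}(ii) then gives $\mathcal LF>F$ for $|x|>R$, if $R$ is large. Let $\beta=\min_{|x|\le R}h>0$. Apply Lemma \ref{comp}(i) to $\beta+\varepsilon(F-\max_{|x|\le R}F)$ and let $\varepsilon\downarrow0$. This gives $h\ge\beta$ on $S$. Under an optimal stationary policy, $h(Z_n)\to1_{\{\tau_B<\infty\}}$ by L\'evy's zero--one law. Hence $h\equiv1$.

(ii) Write $\Phi=\Phi_\gamma$, $\Phi'=\Phi_{\gamma+1/4}$ and $\kappa=\exp(\Lambda(\gamma+1/4))-1>0$. Then
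\begin{equation}\label{strict}
\mu\Phi'(e,x)\ge(1+\kappa)\Phi'(e,x)\qquad\text{for every }\mu\in\mathcal P_1(e).
\end{equation}
Put $w=\Phi+\Phi'$, with $w=0$ on $B$. By (\ref{strict}) and Lemma \ref{comp}(ii), $\mathcal Lw>w$ outside a finite set. A small positive multiple of $w$ is at most $h$ on that set, and hence everywhere by Lemma \ref{comp}(i). This is the lower bound.

For the upper bound, let $\alpha_n=1+2^{-n}$. Use any blind policy up to time $1$. Between times $n$ and $n+1$, for $n\ge1$, use a blind policy whose law $\mu$ satisfies $\alpha_{n+1}\mu\Phi\le\alpha_n\Phi$ at the point $(e_n,\one M_n)$. This is possible because $T\Phi=\Phi$. By homogeneity and compactness, finitely many such policies suffice for each $n$.

Fix a large $R$. Write $M_{n,n+1}$ for the mean matrix between times $n$ and $n+1$, and set
\[
Y_1=\frac{|x|}{2dc_0^2}\one M_1,\qquad Y_{n+1}=(1-c_0|Y_n|^{-1/3})\,Y_nM_{n,n+1}.
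\]
Stop at the first $n\ge1$ with $|Y_n|\le R$ or $X_n\not\ge Y_n$, and call this time $\sigma$. Extinction implies $\sigma<\infty$. We may assume that $|x|$ is so large that $|Y_1|>R$. Define
\[
\xi_n=\alpha_n\Phi(e_n,Y_n)-\Phi'(e_n,Y_n)+1_{\{X_n\not\ge Y_n\}}.
\]
The vector $Y_n$ is a multiple of $\one M_n$. So on $\{n<\sigma\}$, the choice of policy together with (\ref{LLN}), (\ref{mult}) and (\ref{strict}) gives
\[
\E[\xi_{n+1}\mid\mathcal F_n]\le\xi_n-\kappa\Phi'(e_n,Y_n)+O(|Y_n|^{-\gamma-1/3})\le\xi_n.
\]
Up to time $\sigma$ we have $|Y_n|\ge R/(2c_0)$, and therefore $\Phi'\le\Phi/2$ at $(e_n,Y_n)$. Thus $\xi_{n\wedge\sigma}$ is a nonnegative supermartingale, and $\xi_\sigma\ge\min(1,cR^{-\gamma})$ on $\{\sigma<\infty\}$. Finally, $\E\xi_1=O(|x|^{-\gamma})$ by (\ref{LLN}) and (\ref{mult}). Optional stopping gives the upper bound.
\end{proof}

The next theorem is the main result.

\begin{thm}\label{main}
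Suppose Assumptions \ref{A1} and \ref{A2} hold, $g>0$, and the model is nonarithmetic. Then there is $\Psi\in\mathcal H_\gamma$ with $T\Psi=\Psi$ such that
\[
\lim_{|x|\to\infty}\frac{h(e,x)}{\Psi(e,x)}=1\qquad\text{for every }e\in E.
\]
\end{thm}
\begin{proof}
The proof is in Appendix A.
\end{proof}

\begin{prop}\label{nonar}
Under Assumptions \ref{A1} and \ref{A2}, the model is nonarithmetic in each of the following cases.
\begin{description}
\item[(a)] Model C with $d\le2$.
\item[(b)] Model C with any $d$, if in some environment the matrix $G$ does not depend on the action and has a nonzero Perron root.
\item[(c)] Model D with any $d$, if each $\supp\mu_{e,a}$ contains points $(e',M)$, $(e',\lambda M)$ and $(e',\lambda'M)$ with $\log\lambda/\log\lambda'$ irrational. This holds if each support has nonempty interior.
\item[(d)] Model D with $|E|=d=1$, if under no action is $\log M_1$ concentrated on a lattice $c\mathbb Z$.
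\item[(e)] Model D with $|E|=1$ and one action, under Kesten's condition: the logarithms of the Perron roots of the products of matrices from the support generate a dense subgroup of $\mathbb R$.
\end{description}
\end{prop}

\begin{proof}
Suppose $\omega,K,\chi$ are as in Definition \ref{arith}. In Model C, every $\mu\in\mathcal P_t(e)$ charges every environment, and its matrices are $I+O(t)$. Letting $t\downarrow0$ shows that $K=E\times K'$ and that $\chi$ does not depend on $e$.

(a) The set $K'\cap\{|x|=1\}$ is a compact subset of a line, so $\chi$ has a continuous real argument $\vartheta$ on it. Extend it by $\vartheta(x)=\omega\log|x|+\vartheta(x/|x|)$. For large $k$, a step of duration $1/k$ inside $K$ changes $\vartheta$ by less than $2\pi$. If the step preserves $\chi$, it therefore preserves $\vartheta$. So $\{\vartheta=0\}$ is $(1/k)$-viable and bounded away from $0$, contrary to Lemma \ref{eigen}(iii).

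(b) Let $e$ be this environment and $\ell$ the Perron root. Every $\mu\in\mathcal P_t(e)$ has an atom at $(e,\exp(tG))$. So $K'$ and $\chi$ are invariant under $x\mapsto x\exp(tG)$. By the Perron--Frobenius theorem and compactness, $K'$ contains the left Perron vector. Hence $\exp(\mathrm i\omega\ell t)=1$ for all $t>0$, which is impossible.

In Model D, the support of any $\mu\in\mathcal P_1(e)$ contains that of some $\mu_{e,a}$. In case (c) we obtain $\lambda^{\mathrm i\omega}=(\lambda')^{\mathrm i\omega}=1$. In case (d) we obtain $M_1^{\mathrm i\omega}=1$ almost surely under some action. In case (e), the argument of (b) gives $\ell^{\mathrm i\omega}=1$ for the Perron root $\ell$ of every product. Each conclusion contradicts the corresponding hypothesis.
\end{proof}

\begin{rem}\label{nonunique}
The equation $T\Psi=\Psi$ need not determine $\Psi$ up to a factor. In Model D, take $|E|=1$, $d=2$ and mean matrices $\zeta v_a^{\top}v_a$ for $a=1,2$. Here $v_1\ne v_2$ are positive Euclidean unit vectors, and $\zeta$ is a random scalar with $\E\zeta^{-\gamma}=1$. Then $T\Psi(x)=\min_a(x\cdot v_a)^{-\gamma}\Psi(v_a)$. So $\min_ac_a(x\cdot v_a)^{-\gamma}$ is a solution whenever
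\[
(v_1\cdot v_2)^\gamma\le c_1/c_2\le(v_1\cdot v_2)^{-\gamma}.
\]
\end{rem}

\section{Application to optimal policies}

Throughout this section, $g>0$.

\subsection{Optimal actions in large populations}

\begin{thm}\label{actions}
Consider Model D under the hypotheses of Theorem \ref{main}. Suppose that $a$ is optimal at states $(e,x_n)$ with $|x_n|\to\infty$ and $x_n/|x_n|\to\theta$. Then $a$ minimizes $\mu_{e,a}\Psi(e,\theta)$ over $A(e)$.
\end{thm}

\begin{proof}
Under action $a$ we have $h(e,x_n)=\E h(Z_1)$. Multiply by $|x_n|^\gamma$, and use Theorem \ref{main} and (\ref{LLN}). This gives $\mu_{e,a}\Psi(e,\theta)=\Psi(e,\theta)=T\Psi(e,\theta)$.
\end{proof}

For one type, the mean problem is finite. For $\phi:E\to\mathbb R$, put
\[
L_a^s\phi(e)=
\begin{cases}
\sum_{e'\ne e}r(e'|e,a)(\phi(e')-\phi(e))-sG(e,a)\phi(e)&\text{in Model C},\\[2pt]
\int\phi(e')M^{-s}\,\mu_{e,a}(de',dM)-\phi(e)&\text{in Model D}.
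\end{cases}
\]
A \emph{rule} $f$ chooses an action $f(e)\in A(e)$ for each $e$. It defines an irreducible matrix $L_f^s$ with nonnegative off-diagonal entries. Let $\ell_f(s)$ be its Perron root, so that $\ell_f(0)=0$. Put $\gamma_f=\sup\{s\ge0:\ell_f(s)\le0\}$.

\begin{thm}\label{onetype}
Suppose Assumptions \ref{A1} and \ref{A2} hold, $d=1$ and $g>0$. Then $\gamma=\max_f\gamma_f$, and
\begin{equation}\label{finite}
\min_{a\in A(e)}L_a^\gamma\phi(e)=0,\qquad e\in E,
\end{equation}
has a positive solution, unique up to a factor. In Model C, and in Model D when it is nonarithmetic, the factor can be chosen so that $h(e,i)\sim\phi(e)i^{-\gamma}$ as $i\to\infty$.
\end{thm}

\begin{proof}
We use the improvement argument of \cite{HM}. Given $s>0$, let $f$ minimize $\ell_f(s)$, and let $\phi$ be its Perron vector. If $L_a^s\phi(e)<\ell_f(s)\phi(e)$ for some $(e,a)$, then changing $f(e)$ to $a$ would strictly lower the Perron root. Hence $\min_aL_a^s\phi=\ell_f(s)\phi$.

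It follows, by Dynkin's formula in Model C and directly in Model D, that $\phi(e)x^{-s}$ is an eigenfunction of $T$ and that $f$ attains the minimum. The eigenvalue is $\exp(\ell_f(s))$ or $1+\ell_f(s)$, respectively. So $\Lambda(s)$ has the sign of $\min_f\ell_f(s)$. This gives the formula for $\gamma$ and a solution $\phi$ of (\ref{finite}).

Every positive solution of (\ref{finite}) gives a fixed point of $T$ in the same way. Let $\psi(e)x^{-\gamma}$ be any positive fixed point, and let $c=\max\psi/\phi$ be attained at $e$. Under the minimizing rule started at $e$,
\[
\psi(e)\le \E[\psi(e_1)M_1^{-\gamma}]\le c\,\E[\phi(e_1)M_1^{-\gamma}]=\psi(e).
\]
By (\ref{pos}), $\psi=c\phi$. Theorem \ref{main} and Proposition \ref{nonar}(a) complete the proof.
\end{proof}

In the nonarithmetic Model D with $d=1$, Theorem \ref{actions} shows that all optimal actions at large $i$ are minimizers in (\ref{finite}). In continuous time, the optimal action depends on the increments of $h$, so a finer argument is needed.

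\begin{thm}\label{turn}
Consider Model C under the hypotheses of Theorem \ref{onetype}, and fix $e\in E$. Suppose that the minimum in (\ref{finite}) at $e$ is attained by exactly one action $a_*$, and that $G(e,a_*)\ne0$. Then, for all sufficiently large $i$, $a_*$ is the only optimal action at $(e,i)$.
\end{thm}
\begin{proof}
The proof is in Appendix B.
\end{proof}

If these hypotheses hold in every environment, then every optimal deterministic stationary policy agrees with one rule outside a finite set of states. This is the counterpart of the reduction to the finite class $F_m(a_*)$ in \cite{LL}. Our proofs give neither the size of this finite set nor the factor in Theorem \ref{onetype}.

\subsection{Policy iteration for the exponent}

\begin{alg}\label{alg}
Let $d=1$.
\begin{description}
\item[(1)] Choose a rule $f$ with $\gamma_f>0$, for instance one of maximal growth rate.
\item[(2)] (Evaluation) Find $\gamma_f$ and a positive vector $\phi$ with $L_f^{\gamma_f}\phi=0$.
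\item[(3)] (Improvement) For each $e$, let $f'(e)$ minimize $L_a^{\gamma_f}\phi(e)$, keeping $f(e)$ if it is a minimizer.
\item[(4)] If $f'=f$, return $f$, $\gamma_f$ and $\phi$. Otherwise replace $f$ by $f'$ and go to (2).
\end{description}
\end{alg}

If $f'\ne f$, then $\ell_{f'}(\gamma_f)<0$ by irreducibility, so $\gamma_{f'}>\gamma_f$. The algorithm therefore stops after finitely many iterations. At that point $\Lambda(\gamma_f)=0$, so $\gamma_f=\gamma$ and $\phi$ solves (\ref{finite}).

\begin{ex}\label{example}
Consider a birth--death process with a bad and a good environment. The bad one has a single action, with birth rate $1$, death rate $2$ and leaving rate $4$. In the good one, suppose an action has net growth rate $m>0$ and leaving rate $r$. The corresponding rule has long-run growth rate $(4m-r)/(4+r)$, and a $2\times2$ determinant gives $\gamma_f=\max(4-r/m,0)$. Take the following three actions.
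\begin{center}
\begin{tabular}{c|ccc|ccc}
action&birth&death&$r$&smallest root&growth rate&$\gamma_f$\\\hline
$a_1$&11&1&50&$1/11$&$-5/27$&0\\
$a_2$&12&2&20&$1/6$&$5/6$&2\\
$a_3$&2&1&1&$1/2$&$3/5$&3
\end{tabular}
\end{center}
The smallest-root rule uses $a_1$, and extinction is then certain. The growth-optimal rule uses $a_2$, and its extinction probability has order $i^{-2}$. The minimal extinction probability is asymptotic to a multiple of $i^{-3}$, and $a_3$ is the only optimal action in the good environment at large $i$.
\end{ex}

\section{Appendix}

\subsection*{A. Proof of Theorem \ref{main}}

\emph{Step 1: scaling limits.}
Let $\X^\circ=E\times(0,\infty)^d$, and extend $h$ by $h(e,x)=h(e,\lfloor x\rfloor)$. Let $\mathcal K$ be the set of nonincreasing functions $\psi$ on $\X^\circ$ with $0\le\psi\le C|x|^{-\gamma}$. By Theorem \ref{order}, we can choose $C$ so that $h\in\mathcal K$. Identify functions that agree almost everywhere, and use the topology of $L^1_{\rm loc}$. By Helly's selection theorem, $\mathcal K$ is compact and metrizable. The multiplicative group $(0,\infty)$ acts continuously on it by
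\[
\sigma_\lambda\psi(e,x)=\lambda^\gamma\psi(e,\lambda x).
\]
Let $\Omega$ be the set of limit points of $u_N=\sigma_Nh$ as the real parameter $N$ tends to infinity. It is nonempty, compact and invariant, and its elements are at least $c|x|^{-\gamma}$.

Put $\psi^*(e,x)=\lim_{\lambda\uparrow1}\psi(e,\lambda x)$ and $\psi_*(e,x)=\lim_{\lambda\downarrow1}\psi(e,\lambda x)$, so that $\psi_*\le\psi\le\psi^*$. By monotonicity, $\psi^*(e,x)$ is the infimum of the averages of $\psi(e,\cdot)$ over small cubes $x-[0,\varepsilon]^d$. Likewise, $\psi_*(e,x)$ is the supremum of the averages over $x+[0,\varepsilon]^d$. Hence $\psi^*(z)$ is upper semicontinuous and $\psi_*(z)$ is lower semicontinuous, jointly in $(\psi,z)$.

\emph{Step 2: two inequalities.}
We claim that for $\psi\in\Omega$, $z=(e,x)\in\X^\circ$ and $t\in\mathbb T$,
\begin{align}
\psi_*(z)&\le\mu\psi^*(z)&&\text{for all }\mu\in\mathcal P_t(e),\label{sub}\\
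\psi^*(z)&\ge T_tF(z)&&\text{for all continuous }F\le\psi_*\text{ on }\X^\circ.\label{super}
\end{align}
Fix $\lambda\in(0,1)$ and start the population from $\lfloor Nx\rfloor$. The vectors $xM_t$ lie in a compact subset of $(0,\infty)^d$. By (\ref{LLN}), uniformly in the policy,
\[
\lambda NxM_t\le X_t\le\lambda^{-1}NxM_t
\]
with probability $1-o(N^{-\gamma})$. Lemma \ref{basic}(i) then gives
\[
u_N(z)\le \E u_N(e_t,\lambda xM_t)+o(1),\qquad
u_N(z)\ge \E u_N(e_t,\lambda^{-1}xM_t)-o(1).
\]
The first inequality holds under every policy, and the second under an optimal one.

Let $u_N\to\psi$ along a sequence. In the first inequality, fix the law $\mu$ of $(e_t,M_t)$, apply Fatou's lemma, and let $\lambda\uparrow1$. This proves (\ref{sub}) for laws obtained from policies. It extends to their closure because $\mu\mapsto\mu\psi^*(z)$ is upper semicontinuous.

By joint lower semicontinuity, $u_N\ge F-o(1)$ uniformly on compact subsets of $\X^\circ$. So the second inequality gives $\psi^*(z)\ge T_tF(e,\lambda^{-1}x)$. Letting $\lambda\uparrow1$ proves (\ref{super}).

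\emph{Step 3: a stationary random limit.}
By the Krylov--Bogolyubov theorem, $\Omega$ carries an ergodic invariant probability measure $\mathbb P$. The maps $S_\lambda\varphi=\varphi\circ\sigma_\lambda$ form a strongly continuous unitary group on $L^2(\mathbb P)$. Write $\|\cdot\|$ for the norm of this space.

Each $\psi$ has at most countably many jumps on a given ray. By invariance and Fubini's theorem, $\psi_*(z)=\psi^*(z)$ almost surely for each fixed $z$. Denote this random variable by $U(z)\in L^2(\mathbb P)$. It is nonincreasing in $x$, and
\begin{equation}\label{scale}
U(e,\lambda x)=\lambda^{-\gamma}S_\lambda U(e,x).
\end{equation}
For $\lambda>1$, all $x'$ near $x$ lie between $\lambda^{-1}x$ and $\lambda x$. So monotonicity, (\ref{scale}) and strong continuity show that $U$ is continuous from $\X^\circ$ to $L^2(\mathbb P)$.

Put $F(z)=\operatorname{ess\,inf}U(z)$. This function is positive, nonincreasing and homogeneous of degree $-\gamma$, and is therefore continuous on $\X^\circ$. Almost every $\psi$ satisfies $\psi_*\ge F$ at all rational points, and hence everywhere. Thus (\ref{sub}), (\ref{super}) and Fubini's theorem give
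\begin{equation}\label{two}
0\le U(z)\le\mu U(z)\quad\text{for all }\mu\in\mathcal P_t(e),\qquad F\ge T_tF,
\end{equation}
where $\mu U(z)$ is an integral in $L^2(\mathbb P)$.

\emph{Step 4: a maximum principle.}
Let $\X_0$ be the closure in $\X$ of the set of all $(e,xM)$ with $(e,x)\in\X$. In Model D, $M$ runs over the matrices with entries in $[c_0^{-1},c_0]$. In Model C, it runs over the values of $M_1$ along all measurable paths of environments and actions. Then $\X_0\subset\X^\circ$, and $\X_0\cap\{|x|=1\}$ is compact. Moreover, $\X_0$ contains all successors of its points, for every $t\in\mathbb T$. In Model C, this is seen by splitting a path of duration $1+t$ at time $t$.

The ratio $\|U\|/F$ is continuous and invariant under scaling. Let $c_*\ge1$ be its maximum on $\X_0$, and let $K$ be the set where it is attained. For $z\in K$ and $t\in\mathbb T$, choose $\mu$ with $\mu F(z)=T_tF(z)$. By (\ref{two}),
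\begin{equation}\label{chain}
\|U(z)\|\le\|\mu U(z)\|\le(\mu\|U\|)(z)\le c_*\,\mu F(z)\le c_*F(z)=\|U(z)\|.
\end{equation}
All these are equalities. The first gives $U(z)=\mu U(z)$. The second is equality in the triangle inequality of a Hilbert space, so $U(z')$ is a positive multiple of $U(z)$ for almost every successor $z'$. The third gives $z'\in K$ for almost every successor. Put $W=U/\|U\|$. By continuity,
\begin{equation}\label{conserve}
z'\in K\quad\text{and}\quad W(z')=W(z)\qquad\text{for every $\mu$-successor $z'$ of $z$}.
\end{equation}
Also $W(e,\lambda x)=S_\lambda W(e,x)$, by (\ref{scale}).

\emph{Step 5: the random limit is deterministic.}
Take $z_0=(e_0,x_0)\in K$ with $|x_0|=1$. The points reachable from $z_0$ by repeated use of (\ref{conserve}) with $t=1$ form a $1$-viable set, on which $W=W(z_0)$. By Lemma \ref{eigen}(iii), this set contains points with $|x|$ arbitrarily small. One step divides $|x|$ by at most $c_0$. So for each $\lambda\ge1$, there is a reachable point $(e,x)$ with $c_0^{-1}\le\lambda|x|\le1$, and
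\[
S_\lambda W(z_0)=W(e,\lambda x).
\]
Hence the orbit $\{S_\lambda W(z_0):\lambda\ge1\}$ lies in the image of a compact set under $W$, and is relatively compact.

By the Koopman--von Neumann decomposition, a vector with a relatively compact forward orbit under a strongly continuous unitary group lies in the closed span of the eigenvectors. Suppose that $W(z_0)$ is not almost surely constant. By ergodicity, the invariant vectors are the constants. So there are $\omega\ne0$ and $\zeta\in L^2(\mathbb P)$ with
\[
S_\lambda\zeta=\lambda^{\mathrm i\omega}\zeta,\qquad\langle W(z_0),\zeta\rangle\ne0.
\]
Put $\chi(z)=\langle W(z),\zeta\rangle/\langle W(z_0),\zeta\rangle$. This function is continuous, and $\chi(e,\lambda x)=\lambda^{\mathrm i\omega}\chi(e,x)$. By (\ref{conserve}), the set $K\cap\{|\chi|=1\}$ and the map $\chi$ satisfy Definition \ref{arith}. This contradicts the hypothesis.

Therefore $U(z_0)$ is constant, and $c_*=1$. Now take any $z\in\X^\circ$ and $t=1$. All successors of $z$ lie in $\X_0$, so the inequalities in (\ref{chain}) give $\|U(z)\|\le F(z)$. Since $U(z)\ge F(z)$, we have $U(z)=F(z)$ almost surely. Applying this at all rational points shows that $\mathbb P$ is the point mass at $F$. In particular $F\in\Omega$, and $TF=F$ by (\ref{two}).

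The formula $\Psi=TF$ extends $F$ to all of $\X$. By (\ref{reg}), $\Psi\in\mathcal H_\gamma$, and $T\Psi=\Psi$. Since $\Psi$ is continuous, the semicontinuity in Step 1 shows that $u_{N_k}\to\Psi$ uniformly on compact subsets of $\X^\circ$, for some sequence $N_k\to\infty$.

\emph{Step 6: full convergence.}
Fix $\varepsilon\in(0,1/2)$, and let $\Phi'$ and $\kappa$ be as in (\ref{strict}). After division by $R$, the set $D_R\cap\{|x|\le R\}$ lies in a fixed compact subset of $\X^\circ$. So for $R=N_k$ with $k$ large, we have $|h/\Psi-1|\le\varepsilon$ on this set, and $\Phi'\le\varepsilon\Psi$ on $D_R$. Put
\[
F_\pm=(1\pm2\varepsilon)\Psi\mp\Phi',
\]
and let $w_\pm$ equal $F_\pm$ on $D_R$ and $h$ elsewhere in $S$. Then $w_-\le h\le w_+$ for $|x|\le R$. All three functions tend to $0$ at infinity, and they are bounded by $1$ when $k$ is large. From $T\Psi=\Psi$ and (\ref{strict}),
\[
TF_+\le F_+-\kappa\Phi',\qquad TF_-\ge F_-+\kappa\Phi'.
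\]
The margin $\kappa\Phi'$ has order $|x|^{-\gamma-1/4}$. The error in Lemma \ref{comp}(ii) is at most $C|x|^{-\gamma-1/3}$, with $C$ independent of $R$. So, for $k$ large, $\mathcal Lw_+<w_+$ and $\mathcal Lw_->w_-$ on $\{|x|>R\}$. Lemma \ref{comp}(i) gives $w_-\le h\le w_+$ on $S$. Hence $|h/\Psi-1|\le2\varepsilon$ for all $|x|>R$. \qed

\subsection*{B. Proof of Theorem \ref{turn}}

The environment $e$ is fixed. Write $b_k(a)$ for the rate of having $k\ne1$ offspring, and $\bar b_l(a)=\sum_{k>l}b_k(a)$ for $l\ge1$. Choose $L\ge1$ with $\bar b_l(a)=0$ for all $l>L$ and all $a$. Then $G(e,a)=\sum_l\bar b_l(a)-b_0(a)$. For a sequence $u$, put $\nabla u(i)=u(i-1)-u(i)$ and
\[
\mathcal B_au(i)=\sum_{k\neq1}b_k(a)\big(u(i+k-1)-u(i)\big)
=b_0(a)\nabla u(i)-\sum_{l=1}^L\bar b_l(a)\nabla u(i+l).
\]
Normalize $\phi$ so that $h(e',i)\sim\phi(e')i^{-\gamma}$ for all $e'$. Put $\Delta(a)=L_a^\gamma\phi(e)$, which is zero for $a=a_*$ and positive otherwise. Define
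\[
\delta_i=i^{\gamma+1}\big(h(e,i-1)-h(e,i)\big)-\gamma\phi(e).
\]
By monotonicity, $\delta_i\ge-\gamma\phi(e)$. Write the OE in terms of rates and multiply it by $i^\gamma$. This gives
\begin{equation}\label{local}
0=\min_a\Big\{b_0(a)\delta_i-\sum_{l=1}^L\bar b_l(a)(1+o(1))\delta_{i+l}+\Delta(a)+o(1)\Big\}
\end{equation}
as $i\to\infty$, and the minimizers are the optimal actions. Summing the increments of $h$ gives
\begin{equation}\label{avg}
\frac1n\sum_{i=n+1}^{2n}\Big(\frac ni\Big)^{\gamma+1}\delta_i\longrightarrow0.
\end{equation}
Below, $b_0$ and $\bar b_l$ without an argument refer to $a_*$.

\emph{Case 1: $G(e,a_*)<0$.}
Here $\beta=\sum_l\bar b_l/b_0<1$. Taking $a=a_*$ in (\ref{local}) shows that the negative parts satisfy $\limsup\delta_i^-\le\beta\limsup\delta_i^-$. So $\delta_i^-\to0$. By (\ref{avg}), the mean of $|\delta_i|$ over $(n,2n]$ tends to $0$. Thus, for each $\eta>0$, there are arbitrarily distant blocks of $L$ consecutive indices on which $|\delta_i|\le\eta$.

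Rewrite (\ref{local}) as
\[
\delta_i=\max_a\frac1{b_0(a)}\Big\{\sum_l\bar b_l(a)(1+o(1))\delta_{i+l}-\Delta(a)+o(1)\Big\}.
\]
Fix $\eta$ small and then $i_0$ large. Suppose $i\ge i_0$ and $|\delta_{i+l}|\le\eta$ for $1\le l\le L$. Then $a_*$ is the only maximizer, and $|\delta_i|\le\beta\eta+o(1)\le\eta$. Downward induction from the distant blocks proves the theorem in this case.

\emph{Case 2: $G(e,a_*)>0$.}
Let $\rho\in(0,1)$ solve $b_0=\sum_l\bar b_l\rho^l$. Then
\[
b_0-\sum_l\bar b_lv^l=(\rho-v)P(v),\qquad P(v)=\sum_{j\ge0}P_jv^j,\qquad P_j=\sum_{l>j}\bar b_l\rho^{l-1-j}.
\]
In particular $P_0>0$ and $P_{l-1}\ge\bar b_l$. The polynomial $P$ has no zero on the unit circle. Indeed, $P(1)>0$, and for $|v|=1$ with $v\ne1$, the number
\[
v^{-1}(1-v)(\rho-v)P(v)=\sum_{k\ne1}b_k(a_*)(v^{k-1}-1)
\]
has negative real part because $b_0>0$. So $1/P$ has an absolutely convergent Fourier series. Consequently, any bounded two-sided sequence $(\delta_i)$ is recovered from
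\[
y_i=\sum_jP_j\delta_{i+j}
\]
by convolution with a fixed summable kernel.

Define $y$ in this way from our sequence $\delta$, extended by zero to $i\le0$. Since $\delta$ is bounded below, $\sum_l\bar b_l|\delta_{i+l}|\le C(1+y_{i+1}^+)$. So (\ref{local}) with $a=a_*$ gives
\[
y_{i+1}\le\rho y_i+o(1)(1+y_{i+1}^+).
\]
Hence $y_i^+\to0$, and $\delta$ is bounded. Therefore (\ref{avg}) also holds for $y$, and the mean of $|y_i|$ over $(n,2n]$ tends to $0$. By the convolution formula, the same is true of $|\delta_i|$. By (\ref{local}), there are arbitrarily long and distant runs of indices at which $a_*$ is the only optimal action.

Suppose that other actions are optimal at infinitely many indices. Then there are such indices $i_n\to\infty$, each immediately preceded by a run of length at least $n$. Pass to a subsequence along which $\delta_{i_n+j}\to\bar\delta_j$ and $y_{i_n+j}\to\bar y_j$ for all $j\in\mathbb Z$. Choose $u$ with $\nabla u=\bar\delta$. Then $u$ has bounded increments, $\bar y\le0$, and
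\begin{equation}\label{limit}
\min_a\{\mathcal B_au(j)+\Delta(a)\}=0,\qquad j\in\mathbb Z.
\end{equation}
We can choose minimizers $f(j)$ with $f(j)=a_*$ for $j<0$ and $f(0)\ne a_*$. Put $J=\{j:f(j)\ne a_*\}$.

For $j\notin J$ we have $\bar y_{j+1}=\rho\bar y_j$. Since $\bar y$ is bounded, $\bar y_j=0$ for $j\le0$. So $\sum_lP_lu(j+l)$ is nondecreasing in $j$ and constant for $j\le0$. As the increments of $u$ are bounded, $u$ is bounded below.

Let $\xi_t$ be the walk on $\mathbb Z$ that starts at $0$ and has generator $\mathcal B_{f(j)}$ at $j$. By (\ref{limit}),
\begin{equation}\label{mart}
u(\xi_t)+\int_0^t\Delta(f(\xi_s))\,ds
\end{equation}
is a martingale. Since $u$ is bounded below, the expected time spent in $J$ is finite. Outside $J$ the drift is $G(e,a_*)>0$, so the martingale law of large numbers gives $\xi_t\to+\infty$.

When the walk first reaches or passes a point $j\ge0$, it is within distance $L$ of $j$. It can then step down to $j$, because all $b_0(a)$ are positive. So the expected time spent at $j$ is bounded below by a positive constant independent of $j$. It follows that $J$ is finite. Then $\bar y$ is summable, and so is $\bar\delta$. Thus $u$ is bounded and has a limit $u(+\infty)$.

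By (\ref{limit}), $\mathcal B_{a_*}u\ge0$. The walk that always uses $a_*$ tends to $+\infty$, so $u(0)\le u(+\infty)$. On the other hand, $0\in J$, and the martingale (\ref{mart}) gives
\[
u(0)=u(+\infty)+\E\int_0^\infty\Delta(f(\xi_s))\,ds>u(+\infty).
\]
This contradiction completes the proof. \qed

\end{document}
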